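# Instruction length and convergence rate of parallel splitting methods for monotone structured variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** In a parallel splitting augmented Lagrangian method a leader coordinates $p$ followers, each of whom solves one penalized sub-problem per loop. For monotone problems, the known fast methods of this kind give every follower his own vector in every loop. We determine what is lost by shorter instructions. The leader is deterministic, has unlimited memory, and chooses all scalar penalty parameters adaptively. Suppose that the instructions of $N$ loops are built from $S$ vectors in total, $N\le S\le pN$, and that there are at least $6p(N+1)$ coupling constraints. We prove that the best worst-case relative residual has exact order $\min\{p/S,\,1/\sqrt N\}$. For convex programs the order is $1/N$ even with one vector per loop. We also find the optimal linear rate, up to constants in the exponent, for ill-conditioned operators that are strongly monotone and cocoercive. The lower bounds extend to leaders who announce one price and observe only the total residual, and to instructions coded in bits.

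**Keywords** Structured variational inequalities · Parallel splitting · Augmented Lagrangian method · Lower complexity bounds · Lifting

## 1 Introduction

For $i=1,\dots,p$, where $p\ge2$, let $\mathcal X_i\subset\mathcal R^{n_i}$ be a closed convex set, $f_i:\mathcal R^{n_i}\to\mathcal R^{n_i}$ a continuous operator and $A_i\in\mathcal R^{m\times n_i}$ a matrix. Let $b\in\mathcal R^m$. The structured variational inequality with $p$ separable operators asks for $w=(x_1,\dots,x_p,\lambda)$ with $x_i\in\mathcal X_i$ and

$$
(x_i'-x_i)^T[f_i(x_i)-A_i^T\lambda]\ge0\quad\forall x_i'\in\mathcal X_i,\qquad \sum_{i=1}^pA_ix_i=b. \tag{1.1}
$$

He [7] treated (1.1) as the task of a leader who instructs $p$ followers and improves the instruction from their feedback. His parallel splitting augmented Lagrangian method (PSALM) covers $p\le3$, and related methods cover every $p$ [5, 8, 9, 24]. In all of them the iterate has one block per follower, whereas the unsplit augmented Lagrangian method iterates on the multiplier alone. We ask whether a better leader could do with much shorter instructions.

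Put $u_i=pA_ix_i-b$, so that the mean $\bar u=\frac1p\sum_iu_i$ is the residual of the coupling constraint. In loop $k$, follower $i$ receives a vector $z_i^k\in\mathcal R^m$ and a penalty $t_i^k>0$. He returns a solution of

$$
x\in\mathcal X_i,\qquad (x'-x)^T\big\{f_i(x)-A_i^T[z_i^k-t_i^k(pA_ix-b)]\big\}\ge0\quad\forall x'\in\mathcal X_i. \tag{1.2}
$$

A fixed penalty matrix $H$ is absorbed by replacing $(A_i,b)$ with $(H^{1/2}A_i,H^{1/2}b)$. The sub-problems of PSALM are then (1.2) with $t_i^k=1/p$ and $z_i^k=\lambda^k-\frac1p\sum_{j\ne i}u_j^k$.

The *length* of the $k$-th instruction is

$$
s_k=\dim\operatorname{span}\{z_1^k,\dots,z_p^k\}. \tag{1.3}
$$

It is the number of vectors from which all followers can form their data by linear combination. It makes no difference whether these vectors are broadcast or are stored by the followers.

An *$(N,S)$-leader* is a deterministic rule that issues $N$ instructions and then outputs a point $w$, with $\sum_ks_k\le S$ for every possible feedback. Each instruction, and the output, may depend in any way on all earlier feedback. The leader knows $A_i$ and $b$, and learns about $f_i$ and $\mathcal X_i$ only through (1.2).

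**Assumption A**

- Each $f_i$ is monotone on $\mathcal X_i$.
- Problem (1.1) and all sub-problems (1.2) are solvable.

For $x_i\in\mathcal X_i$, let $\Lambda_i(x_i)$ be the set of prices $\lambda$ for which the $i$-th inequality in (1.1) holds. For $x_i\notin\mathcal X_i$ let it be empty. We measure the residual of $w$ and the initial distance by

$$
E(w)^2=\|\bar u\|^2+\frac1p\sum_i\operatorname{dist}\big(\lambda,\Lambda_i(x_i)\big)^2,\qquad
D^2=\inf_{w^*}\Big\{\|\lambda^*\|^2+\frac1p\sum_i\|u_i^*\|^2\Big\}, \tag{1.4}
$$

where $w^*$ runs over the solutions. Our main result is that, for large $m$ and $N\le S\le pN$, the best guarantee of an $(N,S)$-leader is

$$
E(w)\ \asymp\ \min\Big\{\frac pS,\ \frac1{\sqrt N}\Big\}\,D. \tag{1.5}
$$

Relative accuracy $\varepsilon$ therefore costs either order $\varepsilon^{-2}$ loops or order $p/\varepsilon$ vectors. For convex programs, order $1/\varepsilon$ loops with one vector each are enough.

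We need some notation. The set $\mathcal G_i=\{(pA_ix-b,\lambda):\lambda\in\Lambda_i(x)\}$ is monotone. Sub-problem (1.2) produces the unique pair $(u_i,\lambda_i)\in\mathcal G_i$ with

$$
\lambda_i+t_i^ku_i=z_i^k. \tag{1.6}
$$

For $\nu>0$ define the quadratic form

$$
Q(u,\lambda)=u^T\lambda-\nu(\|u\|^2+\|\lambda\|^2).
$$

For $p$-tuples we use the inner product $\langle\mathbf u,\boldsymbol\lambda\rangle=\frac1p\sum_iu_i^T\lambda_i$ and its norm. Following Spingarn [24], we attach to $(\mathbf u,\boldsymbol\lambda)$ the tuples $Y_i=u_i-\bar u+\bar\lambda$ and $Z_i=\lambda_i-\bar\lambda+\bar u$. This change of variables is linear, and

$$
Y+Z=\mathbf u+\boldsymbol\lambda,\qquad \langle Y,Z\rangle=\langle\mathbf u,\boldsymbol\lambda\rangle,\qquad \|Y\|^2+\|Z\|^2=\|\mathbf u\|^2+\|\boldsymbol\lambda\|^2. \tag{1.7}
$$

At a solution, $Z^*=0$ and $\|Y^*\|^2=\|\lambda^*\|^2+\|\mathbf u^*\|^2$.

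## 2 The main result and its relation to earlier work

This section states the main theorem, proves the parts that follow from known tools, and compares the result with the literature.

### 2.1 The main theorem and the optimal leaders

We consider three classes of problems.

- $\mathcal M$ contains all problems satisfying Assumption A.
- $\mathcal C\subset\mathcal M$ contains those in which every $f_i$ is the gradient of a convex function.
- $\mathcal M_\nu\subset\mathcal M$ contains those with $Q(u-u',\lambda-\lambda')\ge0$ for any two pairs in the same $\mathcal G_i$. Such a graph is strongly monotone and cocoercive, with condition number at most $\kappa=\nu^{-2}$.

For a class $\mathcal P$, let $\mathcal E(\mathcal P)$ be the infimum of all $\varepsilon$ such that some $(N,S)$-leader guarantees $E(w)\le\varepsilon D$ on $\mathcal P$.

**Theorem 2.1** *Let $p\ge2$, $1\le N\le S\le pN$, $m\ge6p(N+1)$ and $0<\nu\le10^{-3}$. Put $\Theta=\nu^2N+\nu S/p$. Then*

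$$
\frac1{1100}\min\Big\{\frac pS,\frac1{\sqrt N}\Big\}\le\mathcal E(\mathcal M)\le3\min\Big\{\frac pS,\frac1{\sqrt N}\Big\}, \tag{2.1}
$$

$$
\nu e^{-4200\,\Theta}\le\mathcal E(\mathcal M_\nu)\le\frac3\nu e^{-\Theta/4}, \tag{2.2}
$$

$$
\frac1{5N}\le\mathcal E(\mathcal C)\le\frac{24}N,\qquad \mathcal E(\mathcal C\cap\mathcal M_\nu)\le\frac3\nu e^{-\nu N/4}. \tag{2.3}
$$

*The upper bounds hold for every $m$.*

*Remark 2.1* If every instruction has length at most $s\le p$, the optimal order on $\mathcal M$ is $\min\{p/(sN),1/\sqrt N\}$. Indeed, $S\le sN$, and one full instruction can be spread over $\lceil p/s\rceil$ loops. An $O(1/N)$ rate with a constant independent of $p$ and $m$ thus requires $s$ to be proportional to $p$.

*Remark 2.2* Let $\varepsilon\le\nu^2$. By (2.2), accuracy $\varepsilon$ on $\mathcal M_\nu$ needs either order $\kappa\log(1/\varepsilon)$ loops or order $p\sqrt\kappa\log(1/\varepsilon)$ vectors, and either amount suffices. On the convex subclass, order $\sqrt\kappa\log(1/\varepsilon)$ loops with a single price suffice.

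The new assertions are the lower bounds in (2.1) and (2.2), which are proved in Sect. 3. For the upper bounds we use three known facts. Let $\Phi$ be an operator with a zero $z^*$ and with $\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge\|\Phi(z)-\Phi(z')\|^2/L$.

**(F1)** Halpern's iteration $z^0=0$, $z^{k+1}=\frac{k+1}{k+2}\big(z^k-\frac2L\Phi(z^k)\big)$ satisfies $\|\Phi(z^{K-1})\|\le L\|z^*\|/K$ [12].

**(F2)** Let $\Phi=\nabla\phi$. Started at $0$, Nesterov's method uses $K$ gradients to find a point with $\phi-\min\phi\le2L\|z^*\|^2/(K+1)^2$. If $\phi$ is $\mu$-strongly convex, its constant-momentum version gives the bound $L(1-\sqrt{\mu/L})^K\|z^*\|^2$ [2, Theorems 10.34 and 10.42].

**(F3)** Let $\Phi=\nabla\phi$. Started at $z$, the method OGM-G uses $K$ gradients to find a point with $\|\Phi\|^2\le4L(\phi(z)-\min\phi)/(K+1)^2$ [10, Theorem 6.1].

In the next two proofs we fix any solution and write $D$ for its norm in (1.4). The leaders do not depend on this choice.

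**Lemma 2.1** *With $K\ge1$ instructions of length at most $p$, a leader can guarantee $E\le D/K$ on $\mathcal M$. On $\mathcal M_\nu$ he can guarantee $E\le e^{-2\nu(K-1)}D$.*

*Proof* Take all penalties equal to $1$. The answers to $\mathbf z=(z_1,\dots,z_p)$ satisfy $Y+Z=\mathbf z$. By (1.7) and monotonicity, $\mathbf z\mapsto Z$ is cocoercive with $L=1$. It has the zero $\mathbf z^*=Y^*$, of norm $D$. The output $(x_1,\dots,x_p,\bar\lambda)$ has $E\le\|Z\|$, so (F1) gives the first bound.

On $\mathcal M_\nu$, (1.7) shows that $\mathbf z\mapsto Y-Z$ is Lipschitz with constant $\sqrt{(1-2\nu)/(1+2\nu)}\le e^{-2\nu}$. Iterate this map from $0$ and use $\|Z\|\le\|\mathbf z-\mathbf z^*\|$. □

**Lemma 2.2** *Let $\nu\le10^{-3}$. Suppose that in each of $N$ loops all followers receive the same pair $(z,t)$, chosen from the earlier values of $\bar u$ alone. Then the following bounds on $E/D$ can be guaranteed:*

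$$
\frac3{\sqrt N}\ \text{ on }\mathcal M,\qquad \frac{24}N\ \text{ on }\mathcal C,\qquad \frac{2.1}\nu e^{-\nu^2N/2}\ \text{ on }\mathcal M_\nu,\qquad \frac3\nu e^{-\nu N/4}\ \text{ on }\mathcal C\cap\mathcal M_\nu .
$$

*Proof* Fix $t\in(0,1]$ and put $\Phi(z)=\bar u(z)+tz$. By (1.6), $\Phi$ is strongly monotone, and it is cocoercive with $L=t+1/t$. Let $z^*$ be its zero. If $f_i=\nabla\vartheta_i$, then $u_i(z)$ is the gradient of the convex function

$$
z\mapsto\max_{x\in\mathcal X_i}\Big\{z^T(pA_ix-b)-\frac t2\|pA_ix-b\|^2-p\vartheta_i(x)\Big\}.
$$

Hence $\Phi$ is a gradient on $\mathcal C$.

Monotonicity between the answers and the solution gives

$$
t\langle\mathbf u-\mathbf u^*,\mathbf u\rangle\le\bar u^T(z-\lambda^*).
$$

Set $\omega=(\mathbf u,-\bar u/t)$ and $\omega^*=(\mathbf u^*,\lambda^*-\Phi(z)/t)$. The inequality reads $\langle\omega,\omega-\omega^*\rangle\le0$, so $\|\omega\|\le\|\omega^*\|$. The output $(x_1,\dots,x_p,z)$ has $E\le t\|\omega\|$. Also $-\bar u/t=z^*$ at $z=z^*$. Therefore

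$$
E\le tD+\|\Phi(z)\|,\qquad\|z^*\|\le D. \tag{2.4}
$$

On $\mathcal M$, take $t=1/\sqrt N$ and apply (F1).

On $\mathcal C$, take $t=1/N$ and $K=\lfloor(N-1)/2\rfloor$. Apply (F2) and then (F3), as in [20], and use one more loop at the resulting point. This gives $\|\Phi\|\le\sqrt8\,LD/(K+1)^2\le23D/N$.

On $\mathcal M_\nu$, take $t=e^{-N}$. Writing $\Delta$ for the difference between two loops, we have

$$
\Delta u_i^T\Delta z\ge\nu\|\Delta\lambda_i\|^2+(\nu+t)\|\Delta u_i\|^2\ge\frac\nu2\|\Delta z\|^2+\nu\|\Delta u_i\|^2.
$$

It follows that $\Delta\Phi^T\Delta z\ge\frac\nu2(\|\Delta z\|^2+\|\Delta\Phi\|^2)$. Thus the step $z\mapsto z-\nu\Phi(z)$ multiplies $\|z-z^*\|^2$ by at most $1-\nu^2$, and $\|\Phi(z)\|\le\frac2\nu\|z-z^*\|$. With (2.4), $N-1$ such steps give the third bound.

The fourth bound follows from (F2) with $\mu=\nu/2$, $L=2/\nu$ and $K=N-1$, together with $\|\Phi\|^2\le2L(\phi-\min\phi)$. □

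These lemmas give all upper bounds of Theorem 2.1. If $S<p$, use Lemma 2.2. Otherwise take the better of Lemma 2.2 and Lemma 2.1 with $K=\lfloor S/p\rfloor$.

The lower bound in (2.3) comes from the alternating chain of [1, 25]. We include the short argument for our error measure.

**Lemma 2.3** *If $m\ge(p+1)(N+1)$, then $\mathcal E(\mathcal C)\ge1/(5N)$ for every $S$.*

*Proof* Let $A_i=I/p$, $b=0$ and $f_i=0$. Follower $i$ then projects $z_i^k/t_i^k$ onto $\mathcal X_i$. For orthonormal vectors $e_1,\dots,e_{N+1}$ and $h=(N+1)^{-1/2}$, define

$$
C_1=\{x:e_1^Tx=h,\ e_j^Tx=e_{j+1}^Tx\text{ for even }j\le N\},\qquad
C_2=\{x:e_j^Tx=e_{j+1}^Tx\text{ for odd }j\le N\}.
$$

Give each of these sets to $\lfloor p/2\rfloor$ followers, and give $\{0\}$ to the remaining follower if $p$ is odd. The points $\pm h\sum_je_j$ with $\lambda=0$ form a solution, so $D\le1$.

Choose $e_k$ after the $k$-th instruction, orthogonal to all instructions so far. The answers in loop $k$ then depend only on $e_1,\dots,e_k$. Choose $e_{N+1}$ orthogonal to all instructions and to the output.

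If the output has finite residual, let $a\in C_1$ be the mean over the first group and $-c$, with $c\in C_2$, the mean over the second. Telescoping gives $h\le\sum_{j\le N}|e_j^T(a-c)|$. Hence $\|\bar u\|\ge\|a-c\|/3\ge h/(3\sqrt N)\ge1/(5N)$. □

### 2.2 Relationships to existing results

The closest earlier results concern *minimal lifting*. Ryu [23] for three operators, and Malitsky and Tam [13] in general, proved that a fixed point encoding which uses each of $p$ resolvents once must store $p-1$ vectors. See [17, 26] for extensions and further schemes. These theorems assume constant coefficients. They do not apply to methods with varying parameters, such as Passty's [22], or to coefficients computed from the feedback, such as the step size in [7]. They also give no rates.

In a parallel method with $s$-fold lifting, all resolvent arguments lie in the span of $s$ vectors. Remark 2.1 therefore bounds the rate of every such deterministic method, however its coefficients are chosen. On the other hand, [13, 23] allow sequential sweeps. In our model a sweep with $g$ sequential stages counts as $g$ loops.

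Lower bounds of order $1/N$ without a restriction on the instructions are known for proximal, distributed and fixed point methods [1, 21, 25]. Zhou [27] treats finite-sum monotone inclusions with forward evaluations, and notes that his argument does not cover component resolvents. Memory lower bounds for convex optimization [14, 15] concern a single subgradient oracle.

No convex instance can prove the lower bound in (2.1) for short instructions. The reason is that dual smoothing accelerates price coordination [4, 18], and this is the idea behind Lemma 2.2. Our proof uses a resisting oracle in the sense of Nemirovsky and Yudin [19]. As in Woodworth and Srebro [25], it postpones deciding which followers carry the hidden information. Its extension step adapts the convex-combination argument for extending Lipschitz and monotone maps [3, 11, 16]. The new point is that this argument can preserve a prescribed margin against a whole family of possible solutions, at every penalty.

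## 3 The lower bound

We invent the followers' answers first and construct afterwards a problem that produces them. The problem will have the form

$$
\mathcal X_i=\mathcal R^m,\qquad A_i=I/p,\qquad b=0,\qquad f_i=F_i/p. \tag{3.1}
$$

Then $u_i=x_i$, and $\mathcal G_i$ is the graph of $F_i$. An *answer* to the question $(z,t)$ is a pair $(u,\lambda)$ with $\lambda+tu=z$. We treat the leader's output $x_i$ as a *final question* to follower $i$, whose answer must have $u=x_i$.

Throughout, $0<\nu\le10^{-3}$ and $t_0=200\nu$. Split $\mathcal R^m=\mathcal H\oplus\mathcal K$ orthogonally, with $\dim\mathcal K=\lceil m/2\rceil$. Both parts have dimension at least $3p(N+1)$. We write

$$
u=v+\eta,\qquad\lambda=y+\zeta,\qquad v,y\in\mathcal H,\quad\eta,\zeta\in\mathcal K.
$$

The aim is to keep $Q(u-u_i^*,\lambda-\lambda^*)$ bounded away from zero for every answer. We call this quantity the margin. A small penalty is handled by revealing a small new component of $\lambda^*$. A large penalty is handled in $\mathcal K$, unless the instruction is tailored to the follower. Tailored instructions are handled by the choice of $u_i^*$, and short instructions allow only few of them.

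### 3.1 The keys of the followers

Fix *keys* $\xi_1,\dots,\xi_p\in\mathcal K$ with

$$
\|\xi_i\|\le1,\qquad\sum_i\xi_i=0. \tag{3.2}
$$

Follower $i$ is *addressed* by $z$ if the distance from $\xi_i$ to the span of the component $z_{\mathcal K}$ is less than $1/2$. Let $P$ be the projection onto the unit ball of $\mathcal K$, and define

$$
g_i(\zeta)=\xi_i+2\nu\zeta+\frac18P\Big(\frac\zeta{50\nu}\Big),\qquad
\psi(\zeta)=\Big\|P\Big(\frac\zeta{50\nu}\Big)\Big\|\in[0,1].
$$

Every answer of follower $i$ will satisfy $\eta=g_i(\zeta)$. Since $g_i$ is continuous and strongly monotone, each question, including the final one, determines $(\eta,\zeta)$ uniquely.

**Lemma 3.1** *For all $\zeta,\zeta'\in\mathcal K$,*

$$
Q\big(g_i(\zeta)-g_i(\zeta'),\,\zeta-\zeta'\big)\ge6\nu\big(\psi(\zeta)-\psi(\zeta')\big)^2. \tag{3.3}
$$

*If follower $i$ is not addressed by $z$ and $t\ge t_0$, his answer to $(z,t)$ has $\psi=1$.*

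*Proof* Let $\pi$ be the difference of the two projections. Firm nonexpansiveness of $P$ gives

$$
\Delta g_i^T\Delta\zeta\ge2\nu\|\Delta\zeta\|^2+\frac{50}8\nu\|\pi\|^2.
$$

Also $\|\Delta g_i\|^2\le8\nu^2\|\Delta\zeta\|^2+\|\pi\|^2/32$ and $\|\pi\|\ge|\Delta\psi|$. This proves (3.3).

If $\psi<1$, then $\|\zeta\|<50\nu$ and $\|\eta-\xi_i\|\le1/4$. For a follower who is not addressed,

$$
\|\zeta\|=t\,\|z_{\mathcal K}/t-\eta\|\ge t/4.
$$

Hence $t<t_0$. □

### 3.2 The candidate solutions

We build orthonormal *directions* $e_1,e_2,\dots$ in $\mathcal H$ together with a clock $0=\tau_0<\tau_1<\cdots$. To *append a direction of duration $\delta$* means to set $\tau_{j+1}=\tau_j+\delta$ and to choose a unit vector $e_{j+1}\in\mathcal H$ orthogonal to $e_1,\dots,e_j$ and to all questions received so far.

**The resisting followers**

**Step 1.** Receive the instruction of a loop. Append a direction of duration $1200\nu$. Answer all followers who are not addressed.

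**Step 2.** Take the addressed followers one at a time. For each, append a direction of duration $2/\lfloor p/2\rfloor$, call the new clock value a *mark* of this follower, and answer him. If loops remain, go to Step 1.

**Step 3.** Receive the output. Answer the $p$ final questions as in Step 2, treating every follower as addressed.

The answers are specified in Sect. 3.3, and one more direction is appended at the very end. There are at most $(p+1)(N+1)$ directions and $p(N+1)$ questions, so $\mathcal H$ is large enough.

A *profile* is a continuous function $a:[0,\infty)\to[-1,1]$ that is affine between consecutive integers and takes values in $\{-1,0,1\}$ at the integers. We gradually assign a profile $a_i$ to each follower.

An integer $n\ge0$ is *closed* as soon as the clock is at least $n+1$. At that moment all marks in $(n-1,n+1)$ are known. There are at most $\lfloor p/2\rfloor$ of them, because marks are at least $2/\lfloor p/2\rfloor$ apart. We set $a_i(n)=-1$ for $\lfloor p/2\rfloor$ followers, including the owners of these marks. We set $a_i(n)=1$ for $\lfloor p/2\rfloor$ others, and $a_i(n)=0$ for the remaining follower if $p$ is odd. Thus

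$$
\sum_ia_i(n)=0. \tag{3.4}
$$

A profile $a$ is currently *admissible* for follower $i$ if $a(n)=a_i(n)$ at all closed integers and $a=-1$ at all his marks. Admissible profiles exist: take the value $-1$ at every integer that is not closed. Their set can only shrink as the construction proceeds.

Put $\sigma(\tau)=e^{-7\nu\tau}$. For a profile $a$, define

$$
h_l=\sqrt{\sigma(\tau_{l-1})-\sigma(\tau_l)},\qquad
\alpha_l(a)=\frac{3\nu}{h_l}\big[(\sigma a)(\tau_l)-(\sigma a)(\tau_{l-1})\big].
$$

The *record* of an answer is the triple $r=(v,y,\psi)$. On records we use the quadratic form

$$
\widetilde Q(v,y,\psi)=Q(v,y)+6\nu\psi^2.
$$

When there are $j$ directions, the candidate record and the required margin for $a$ are

$$
r_j(a)=\Big(\sum_{l\le j}\alpha_l(a)e_l,\ \sum_{l\le j}h_le_l,\ 0\Big),\qquad
M_j(a)=\nu\,\sigma(\tau_j)\,\big(3a(\tau_j)+2\big). \tag{3.5}
$$

**Lemma 3.2** *For every profile $a$ and every $l\ge1$,*

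$$
|\alpha_l(a)|\le h_l,\qquad Q\big(\alpha_l(a)e_l,h_le_l\big)\ge M_l(a)-M_{l-1}(a). \tag{3.6}
$$

*During Steps 1–3, if there are $j$ directions and $a,a'$ are admissible for the same follower, then*

$$
\widetilde Q\big(r_j(a)-r_j(a')\big)\ge-2\nu\sigma(\tau_j). \tag{3.7}
$$

*Proof* Almost everywhere, $|(\sigma a)'|\le(2+7\nu)\sigma\le\frac73\sigma$. The integral of $\sigma$ over $[\tau_{l-1},\tau_l]$ equals $h_l^2/(7\nu)$. Hence $|\alpha_l|\le h_l$, and

$$
Q(\alpha_le_l,h_le_l)\ge\alpha_lh_l-2\nu h_l^2=M_l(a)-M_{l-1}(a).
$$

Two admissible profiles agree on $[0,\tau_j-2]$, and all durations in Steps 1–3 are at most $2$. So $\alpha_l(a)\ne\alpha_l(a')$ implies $\tau_{l-1}>\tau_j-4$. Consequently,

$$
\sum_{l\le j}\big(\alpha_l(a)-\alpha_l(a')\big)^2\le4(e^{28\nu}-1)\sigma(\tau_j)\le2\sigma(\tau_j).
$$

The two candidates differ only in their first component, which gives (3.7). □

### 3.3 The new answer

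The next lemma is the central step of the proof.

**Lemma 3.3** *The answers in Steps 1–3 can be chosen so that the following holds at all times. If there are $j$ directions, $r$ and $r'$ are records of answers of follower $i$, and $a$ is admissible for him, then*

$$
\widetilde Q(r-r')\ge0,\qquad\widetilde Q\big(r-r_j(a)\big)\ge M_j(a). \tag{3.8}
$$

*Proof* We also maintain that the components $v,y$ of all answers lie in the span of the current directions and the $\mathcal H$-components of the questions received. A new direction is then orthogonal to all earlier answers. By (3.6), appending it preserves (3.8).

Suppose that follower $i$ must now be answered, and write $\sigma=\sigma(\tau_j)$. His question has already determined $\psi$. Form a list of pairs $(r_\beta,M_\beta)$ of two kinds:

- the records of his earlier answers, with $M_\beta=0$;
- the candidates $(r_j(a),M_j(a))$ for his admissible profiles.

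The list is finite, since a candidate depends on finitely many integer values of $a$.

For a probability vector $\mu$ on this list, put

$$
\bar r=(\bar v,\bar y,\bar\psi)=\sum_\beta\mu_\beta r_\beta,\qquad\bar M=\sum_\beta\mu_\beta M_\beta,
$$

and let $\theta$ be the total weight of the candidates. Consider the trial record

$$
r(\mu)=(\bar v+d,\ \bar y+t_0d,\ \psi),\qquad d=\frac{z_{\mathcal H}-\bar y-t\bar v}{t+t_0}. \tag{3.9}
$$

For a final question $x$, use $d=x_{\mathcal H}-\bar v$ instead. In both cases $r(\mu)$ answers the question, lies in the required span, and is continuous in $\mu$. Moreover,

$$
\widetilde Q\big(r(\mu)-\bar r\big)\ge198\,\nu\|d\|^2+6\nu(\psi-\bar\psi)^2. \tag{3.10}
$$

Define $G_\beta(\mu)=\widetilde Q(r(\mu)-r_\beta)-M_\beta$. We claim that

$$
\mu^TG(\mu)\ge0\quad\text{for every }\mu. \tag{3.11}
$$

As for any quadratic form,

$$
\sum_\beta\mu_\beta\widetilde Q(r-r_\beta)=\widetilde Q(r-\bar r)+\frac12\sum_{\beta,\gamma}\mu_\beta\mu_\gamma\widetilde Q(r_\beta-r_\gamma).
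$$

By (3.7) and (3.8), the last term is at least $(1-\theta)\bar M-\nu\sigma\theta^2$. Therefore

$$
\mu^TG(\mu)\ge\widetilde Q\big(r(\mu)-\bar r\big)-\theta\bar M-\nu\sigma\theta^2. \tag{3.12}
$$

*Case 1: the follower is addressed, or the question is final.* Then $\tau_j$ is one of his marks. Every admissible profile has $a(\tau_j)=-1$, so $\bar M=-\nu\sigma\theta$. Now (3.10) and (3.12) give (3.11).

In the other cases $\bar M\le5\nu\sigma\theta$. It suffices to show that the right-hand side of (3.10) is at least $6\nu\sigma\theta^2$.

*Case 2: he is not addressed and $t\ge t_0$.* Lemma 3.1 gives $\psi=1$. The candidates have last component $0$, so $\bar\psi\le1-\theta$. The second term in (3.10) is at least $6\nu\theta^2$, and $\sigma\le1$.

*Case 3: he is not addressed and $t<t_0$.* The last direction $e_j$ was appended in Step 1 of the current loop. It is orthogonal to $z$ and to his earlier answers. Hence $e_j^T\bar y=\theta h_j$ and $|e_j^T\bar v|\le\theta h_j$. Since $t_0\le0.2$,

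$$
\|d\|\ge\frac{(1-t_0)\theta h_j}{2t_0}\ge\frac{\theta h_j}{500\nu},\qquad
h_j^2=\sigma\big(e^{8400\nu^2}-1\big)\ge8400\,\nu^2\sigma.
$$

The first term in (3.10) is thus at least $\frac{198\cdot8400}{500^2}\nu\sigma\theta^2\ge6\nu\sigma\theta^2$.

This proves (3.11). A continuous variational inequality on a simplex has a solution [6, Corollary 2.2.5]. So there is $\mu$ with $(\mu'-\mu)^TG(\mu)\ge0$ for all probability vectors $\mu'$. Taking the vertices for $\mu'$ gives

$$
G_\beta(\mu)\ge\mu^TG(\mu)\ge0\quad\text{for all }\beta.
$$

The answer with record $r(\mu)$ preserves (3.8). □

### 3.4 The hard problem

**Theorem 3.1** *Let $m\ge6p(N+1)$ and $0<\nu\le10^{-3}$, and let the keys satisfy (3.2). Run a deterministic leader for $N$ loops against the resisting followers. Let $R$ be the number of pairs $(i,k)$ such that follower $i$ is addressed in loop $k$. Then there is a problem of the form (3.1) in $\mathcal M_\nu$, with $0<D\le\sqrt3$, on which the leader has the same run and*

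$$
E(w)\ge\nu\exp\Big(-4200\,\nu^2N-21\,\frac{\nu R}p\Big)\,D. \tag{3.13}
$$

*Proof* Let $\tau$ be the clock after Step 3, and let $n^*$ be the least integer with $n^*\ge\tau+1$. Since $2/\lfloor p/2\rfloor\le6/p$,

$$
n^*\le1200\,\nu N+6R/p+8. \tag{3.14}
$$

Close the remaining integers below $n^*$ by the rule of Sect. 3.2, and set $a_i(n)=0$ for $n\ge n^*$. Each completed profile $a_i$ was admissible for follower $i$ at the end of Step 3. Append a last direction $e_J$ with $\tau_J=n^*$, and define

$$
\lambda^*=\sum_{l\le J}h_le_l,\qquad u_i^*=\xi_i+\sum_{l\le J}\alpha_l(a_i)e_l.
$$

By (3.2) and (3.4), $\sum_iu_i^*=0$. Also $0<\|\lambda^*\|^2\le1$, and (3.6) gives $\|u_i^*\|^2\le2$.

The $\mathcal K$-component of $(u_i^*,\lambda^*)$ is $(g_i(0),0)$. By (3.3), (3.6) and (3.8), every answer $(u,\lambda)$ of follower $i$ satisfies

$$
Q(u-u_i^*,\lambda-\lambda^*)\ge M_J(a_i)=2\nu\sigma(n^*). \tag{3.15}
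$$

By (3.3) and (3.8), any two of his answers satisfy $Q(\Delta u,\Delta\lambda)\ge0$. This last inequality is equivalent to

$$
\Big\|\Delta\lambda-\frac{\Delta u}{2\nu}\Big\|^2\le\Big(\frac1{4\nu^2}-1\Big)\|\Delta u\|^2.
$$

Thus $u\mapsto\lambda-u/(2\nu)$ is a well-defined Lipschitz map on the finite set formed by his answers and $(u_i^*,\lambda^*)$. Kirszbraun's theorem [11] extends it to $\mathcal R^m$ with the same constant. Adding $u/(2\nu)$ gives an operator $F_i$ whose graph contains all these pairs and satisfies $Q(\Delta u,\Delta\lambda)\ge0$.

The resulting problem (3.1) lies in $\mathcal M_\nu$. Its unique solution is $(u_1^*,\dots,u_p^*,\lambda^*)$, so $0<D^2\le3$. Its sub-problems have unique solutions, so the leader receives exactly the answers constructed above.

Let $(x_i,F_i(x_i))$ be the final answers, and let $Y,Z$ be the associated tuples. The mean of the $F_i(x_i)$ is the best possible price in (1.4), hence $E(w)\ge\|Z\|$. Averaging (3.15) and using (1.7), we get

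$$
2\nu\sigma(n^*)\le\langle Z,Y-Y^*\rangle-\nu\|Y-Y^*\|^2\le\frac{\|Z\|^2}{4\nu}.
$$

So $E(w)^2\ge\frac83\nu^2e^{-7\nu n^*}D^2$. Now (3.14) and $\frac83e^{-56\nu}\ge1$ give (3.13). □

*Proof of the lower bounds in (2.1) and (2.2)* Take orthonormal vectors $c_1,\dots,c_p\in\mathcal K$ and put

$$
\xi_i=c_i-\frac1p\sum_lc_l. \tag{3.16}
$$

These keys satisfy (3.2) and $\|\xi_i\|^2=1-1/p\ge1/2$. The matrix $\sum_i\xi_i\xi_i^T$ is an orthogonal projector.

Let $\Pi_k$ be the projector onto the span of the $\mathcal K$-components of $z_1^k,\dots,z_p^k$. Then

$$
\sum_i\|\Pi_k\xi_i\|^2\le\operatorname{tr}\Pi_k\le s_k.
$$

An addressed follower has $\|\Pi_k\xi_i\|^2>1/4$. Hence $R\le4S$, and (3.13) gives

$$
\mathcal E(\mathcal M_\nu)\ge\nu\exp\big(-4200\,\nu^2N-84\,\nu S/p\big).
$$

This implies the lower bound in (2.2). For $\nu=10^{-3}\min\{p/S,1/\sqrt N\}$ the exponential factor exceeds $0.91$. Since $\mathcal M_\nu\subset\mathcal M$, the lower bound in (2.1) follows. □

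## 4 Extensions to other kinds of instructions

Theorem 3.1 depends on the instructions only through $R$. Other choices of the keys give two further results.

### 4.1 A single price and aggregate feedback

A leader who sees individual answers can serve the followers in turn with instructions of length one. Classical price coordination sees only the total residual. Call a deterministic leader *price-only* if in each loop all followers receive the same $(z^k,t^k)$, chosen from the earlier values of $\bar u$. His output may use all individual answers.

**Theorem 4.1** *Let $p\ge2$ and $m\ge6p(N+1)$. The best guarantee for $E/D$ of a price-only leader with $N$ loops lies between $1/(1100\sqrt N)$ and $3/\sqrt N$ on $\mathcal M$. On $\mathcal M_\nu$, with $0<\nu\le10^{-3}$, it is at least $\nu e^{-4200\nu^2N}$.*

*Proof* The upper bound is in Lemma 2.2. For the lower bounds, suppose that keys of the form (3.16) are orthogonal to $z^k$. Then nobody is addressed in loop $k$. The map $g_i-\xi_i$ is radial and does not depend on $i$. Hence the answers have

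$$
\zeta_i=\rho\,(z_{\mathcal K}^k-t^k\xi_i),
$$

where the scalar $\rho$ depends only on $t^k$ and $\|z^k_{\mathcal K}\|^2+(t^k)^2(1-1/p)$.

It follows that $\psi$ and the mean of $\eta_i=(z_{\mathcal K}^k-\zeta_i)/t^k$ are the same for all such keys. The construction in $\mathcal H$ uses only $\psi$ and the information about who is addressed. We can therefore run all $N$ loops with these values, without fixing the keys.

Afterwards we choose $c_1,\dots,c_p\in\mathcal K$ orthogonal to $z^1,\dots,z^N$. This fixes the individual answers, and we continue with Step 3. Theorem 3.1 applies with $R=0$. For $\mathcal M$, take $\nu=10^{-3}/\sqrt N$. □

*Remark 4.1* By Lemma 2.2, price-only leaders achieve $24/N$ on $\mathcal C$. The quadratic gap between convex programs and monotone variational inequalities thus appears already with two followers, the basic case of [7].

### 4.2 Instructions coded in bits

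Definition (1.3) lets the followers form linear combinations. Nonlinear decoding of a finite message does not escape the lower bound. A *$B$-bit leader* is a deterministic leader who broadcasts one word of $B$ bits per loop. The pair $(z_i^k,t_i^k)$ is an arbitrary function of $i$, $k$ and this word, fixed independently of the operators.

**Theorem 4.2** *Let $p\ge2$, $m\ge6p(N+1)$ and $0<\nu\le10^{-3}$. The lower bounds in (2.1) and (2.2) hold for $B$-bit leaders with $N$ loops, with $S$ replaced by $N(1+4B/m)$.*

*Proof* Let $n=\dim\mathcal K$. Group the followers into pairs. Give each pair the keys $\pm\xi$, where $\xi$ is drawn uniformly from $\{\pm n^{-1/2}\}^n$, independently for different pairs. If $p$ is odd, the remaining follower gets the key $0$.

A unit key can be addressed by a fixed vector only if their absolute cosine in $\mathcal K$ exceeds $\sqrt3/2$. By Hoeffding's inequality, this has probability at most $2e^{-3n/8}\le2\cdot2^{-n/2}$. For a fixed loop and word, the probability that at least $q$ pairs contain an addressed follower is therefore at most

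$$
(2p\,2^{-n/2})^q\le2^{-nq/4}.
$$

Take $q=\lceil4B/n\rceil+1$. The sum of these probabilities over all $N2^B$ loops and words is at most $N2^{-n/4}<1$.

So there are keys for which every word addresses at most $8B/n+3\le16B/m+3$ followers. For these keys $R\le4N(1+4B/m)$, and we conclude as in Sect. 3.4. □

*Remark 4.2* Theorem 4.2 covers every deterministic parallel method based on (1.2) that carries at most $B$ bits from one loop to the next, because its memory can serve as the word. If $m\le B\le pm/\sqrt N$, its worst-case relative residual is at least of order $1/\sqrt N$.

## 5 Concluding remarks

For deterministic leaders, one sub-problem per follower per loop, and many coupling constraints, we have determined how the length of the instructions limits the convergence rate. Up to constants, the leader cannot improve on the better of two strategies: giving each follower a personal vector, or announcing one price with a small penalty. The long instruction of PSALM and its successors is therefore necessary for an $O(1/N)$ rate that is uniform in $p$. Convex programs do not need it.

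The proof uses each of these restrictions. It does not cover randomized leaders, followers who solve several dependent sub-problems within a loop, adaptively changed penalty matrices, or small $m$. We have not tried to optimize the numerical constants.
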